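\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Skip}{\texttt{skip}}

\begin{document}

\title{Computing the Growth of Worst-Case Moments\\ for Prob-Solvable Loops with Demonic Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst-Case Moments of Prob-Solvable Loops}
\institute{}
\maketitle

\begin{abstract}
Moments of Prob-solvable loops have closed forms, but the recurrences behind them break down once an adversary may choose between updates after observing the run. We determine how fast moments grow under the worst such adversary. We assume that the coefficient of each variable in its own update takes finitely many values, and that all other random coefficients have finite moments of every order. We prove that the worst-case magnitude of every raw, mixed or absolute moment has a tight upper bound $\lambda^n n^{d+o(1)}$, where $n$ is the loop counter. For loops with rational data we compute $\lambda$ exactly and $d$ to any precision, without templates. The exponent $d$ can be transcendental, already for one variable and one coin. For rational, finitely supported distributions we also decide whether an absolute moment is bounded uniformly over all iterations and adversaries, although the validity of a given bound is undecidable.
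\end{abstract}

\section{Introduction}
\label{sec:intro}

Probabilistic programs often combine two kinds of choice. Random choice models noise with a known distribution. \emph{Demonic} choice models inputs, scheduling, and branching conditions that have been abstracted away~\cite{McIverM05}. For random choice alone, Bartocci, Kov\'acs and Stankovi\v{c}~\cite{BKS19} showed that every moment of a \emph{Prob-solvable loop} is a C-finite sequence with a computable closed form. They name demonic choice as a feature that their method does not support, and it is also excluded from the larger class of moment-computable loops~\cite{MSBK22}. Template-based methods allow it~\cite{Kura19,Wang19}, but do not guarantee that the resulting bounds have the right order of growth.

The difficulty is that the adversary, or \emph{scheduler}, can react to the values it sees. Consider Fig.~\ref{fig:loops}(A). If the sequence of actions is fixed in advance, the second moment of $x$ stays bounded. A scheduler that watches $x$ can instead wait for a large value and then keep it. The second moment then grows like $n^{\log_5 4+o(1)}$, which no C-finite sequence does. In Fig.~\ref{fig:loops}(B), the scheduler turns centred noise into a linear drift. In Fig.~\ref{fig:loops}(C), it produces growth that is unbounded but slower than every power of $n$.

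\begin{figure}[t]
\centering\small
\begin{tabular}{|c|l|c|c|c|}
\hline
& \textbf{Loop body} & \textbf{Moment} & \textbf{Fixed actions} & \textbf{Worst case}\\
\hline
(A) & $x:=2x+1\ [1/6]\ x/2+1\ \ \sqcap\ \ \Skip$ & $E[x^2]$ & $O(1)$ & $n^{\log_5 4+o(1)}$\\
\hline
(B) & $\{y:=y/2+\xi;\ x:=x+y\}\ \ \sqcap$ & $E|x|$ & $O(\sqrt n)$ & $n^{1+o(1)}$\\
    & $\{y:=y/2+\xi;\ x:=x-y\}$ & & & \\
\hline
(C) & $x:=x+1\ [1/2]\ 0\ \ \sqcap\ \ \Skip$ & $E[x]$ & $O(1)$ & unbounded, $O(\log n)$\\
\hline
\end{tabular}
\caption{Three loops with demonic choice $\sqcap$. All variables start at $0$, and $\xi$ is a fresh uniform sign. The expression $e_1\,[q]\,e_2$ takes the value $e_1$ with probability $q$ and $e_2$ otherwise.}
\label{fig:loops}
\end{figure}

In this paper we show that worst-case moments are nevertheless governed by a finite algebraic object. Beyond the exponential rate, a scheduler can gain a power of $n$ in an absolute moment by four mechanisms, which we call \emph{waiting}, \emph{jump}, \emph{noise} and \emph{drift}. We represent each by weighted ideals of a finite-dimensional algebra attached to the loop. The polynomial exponent is then the largest weight of a nonzero product of these ideals. This accounts for all cancellations between variables, so no positivity assumption is needed.

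\paragraph{\bf Contributions.}
We consider loops whose multipliers take finitely many values and whose other coefficients have all moments (Section~\ref{sec:model}).
(1) We prove that worst-case absolute moments have tight bounds $\lambda^n n^{d+o(1)}$, and we compute $\lambda$ and $d$ for rational data (Section~\ref{sec:absolute}).
(2) We do the same for the worst-case magnitude of signed moments, including expected values (Section~\ref{sec:signed}).
(3) For rational, finitely supported distributions, we decide whether a worst-case absolute moment is bounded (Section~\ref{sec:bounded}).
(4) We show that $d$ can be transcendental, that the term $o(1)$ cannot be dropped, and that exact bounds cannot be checked (Example~\ref{ex:A} and Section~\ref{sec:bounded}).

\section{Preliminaries}
\label{sec:prelim}

We write $X\lesssim Y$ if $X\le CY$. We write $X\preceq Y$ if $X\le C_\varepsilon n^\varepsilon Y$ for every $\varepsilon>0$. Constants depend neither on $n\geq1$ nor on the scheduler. For a random vector $X$ we put $\|X\|_s=(E\|X\|^s)^{1/s}$. We use $\sgn 0=0$.

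\subsection{Growth Orders}

\begin{definition}[Growth order]
A sequence $V(n)\ge0$ has \emph{growth order} $(\lambda,d)$, with $\lambda>0$ and $d\ge0$, if
\[
\limsup_{n\to\infty}\lambda^{-n}V(n)>0
\qquad\text{and}\qquad
\max_{m\le n}\lambda^{-m}V(m)=n^{d+o(1)} .
\]
A sequence that is eventually zero has growth order $(0,0)$.
\end{definition}

Thus $V(n)\preceq\lambda^nn^d$ holds, and it fails if $\lambda$ or $d$ is lowered. The order of a finite sum is the lexicographically largest order of its terms. Sequences that bound each other up to constants and bounded shifts of $n$ have the same order.

\subsection{Triangular Algebras}

A real unital algebra $\Alg$ is \emph{triangular} if it is isomorphic to an algebra of upper triangular matrices. Its \emph{characters} are the unital homomorphisms $\Alg\to\Real$, that is, the diagonal entries. Their common kernel is the \emph{radical} $\Rad\Alg$, a nilpotent ideal. We use the following standard facts~\cite{DK94}.

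\begin{itemize}
\item[(T1)] Unital subalgebras and quotients are triangular. Characters of a subalgebra extend to $\Alg$. Quotient maps send the radical onto the radical.
\item[(T2)] There are orthogonal idempotents $e_\varphi$, one for each character, with sum $1$ and $\varphi(e_\varphi)=1$. Each is unique up to conjugation. They can be chosen to refine any given decomposition of $1$ into orthogonal idempotents. For all $x$, we have $(x-\varphi(x))e_\varphi\in\Rad\Alg$.
\item[(T3)] Every nonzero module has a one-dimensional submodule. If $\Rad\Alg\ne0$, there are $0\ne z\in\Rad\Alg$ and characters $\chi,\psi$ with $xzy=\chi(x)\psi(y)z$ for all $x,y$.
\end{itemize}
Given $z,\chi,\psi$ as in (T3) and a linear functional $f$, we define a bilinear form $\beta$ by
\begin{equation}\label{eq:beta}
f(xy)=\chi(x)f(y)+f(x)\psi(y)+\beta(x,y).
\end{equation}
It vanishes if $x=z$ or $y=z$, so it is a form on $\Alg/\Real z$.

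\section{Programming Model: Demonic Prob-Solvable Loops}
\label{sec:model}

\paragraph{\bf Demonic Prob-Solvable Loops.}
Let $A$ be a finite set of \emph{actions}. We consider programs
\[
I;\ \texttt{while(true)}\ \{\ \textstyle\mathop{\sqcap}_{a\in A}U_a\ \},
\]
where $I$ assigns constants to the variables $x_1,\dots,x_k$, and each $U_a$ is a sequence of updates
\[
x_i:=\alpha_ix_i+P_i(x_1,\dots,x_{i-1}),\qquad i=1,\dots,k .
\]
The \emph{multipliers} $\alpha_i$ and the coefficients of the polynomials $P_i$ are drawn afresh in each iteration, from a joint distribution that depends on $a$. \emph{Throughout, multipliers take finitely many values, and all other coefficients have finite moments of every order.} This covers the coin flips of~\cite{BKS19}, as well as uniform and normal draws inside the $P_i$.

A loop is \emph{effective} if its initial values, its multipliers and their probabilities are rational, and the mixed moments of the other coefficients, conditional on the multipliers, are computable rationals.

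A \emph{scheduler} $\sigma$ picks an action at the start of each iteration. It may use all earlier draws and private randomness. For a polynomial $\Phi$, such as a monomial, we study
\[
V_\Phi(n)=\sup_\sigma E^\sigma\big|\Phi(x(n))\big|
\qquad\text{and}\qquad
U_\Phi(n)=\sup_\sigma\big|E^\sigma[\Phi(x(n))]\big| .
\]

\begin{theorem}\label{thm:main}
For every demonic Prob-solvable loop and every polynomial $\Phi$, each of $V_\Phi$ and $U_\Phi$ has a growth order $(\lambda,d)$. The exponent has the form
\begin{equation}\label{eq:form}
d=\frac j2+\frac1{\gamma_1}+\dots+\frac1{\gamma_l},\qquad j,l\in\Nat,
\end{equation}
where each $\gamma_i\ge1$ is the unique positive root of an equation $E[Y^\gamma]=1$ for a finitely valued random variable $Y\geq0$. If in every action each $|\alpha_i|$ is constant, then $2d\in\Nat$.

If the loop is effective and $\Phi$ has rational coefficients, then $\lambda$ is a computable rational. Moreover, $d$ is the maximum of a computable finite list of expressions~\eqref{eq:form} with rational data, and so is computable to any precision.
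\end{theorem}

\begin{theorem}\label{thm:bounded}
For effective loops whose distributions have finite rational support and rational probabilities, and for rational $\Phi$, it is decidable whether $V_\Phi$ is bounded.
\end{theorem}

\paragraph{\bf From Loops to Systems.}
A \emph{system} consists of a triangular algebra $\Alg$ and random elements $M_a\in\Alg$, for $a\in A$, whose supports generate $\Alg$. We require that each $M_a$ has all moments and that each character takes finitely many values on it. In step $t$ the scheduler picks an action $a_t$, and a fresh copy of $M_{a_t}$ is drawn. We write $\Pi_n$ for the product of the first $n$ draws, from left to right, and put $N(n)=\sup_\sigma E^\sigma\|\Pi_n\|$. The action $\Skip$, when present, has $M_{\Skip}=1$.

The \emph{rate} of a system is $\max_{a,\varphi}E|\varphi(M_a)|$. Repeating one action shows that $N(n)\gtrsim\text{rate}^n$. The system is \emph{normalised} if its rate is at most $1$.

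Loops yield systems by the monomial ordering of~\cite{BKS19}. After substitution, one iteration maps $x_i$ to $\alpha_ix_i$ plus a polynomial in $x_1,\dots,x_{i-1}$ of degree at most some $\kappa\ge1$. Give $x_i$ the weight $\kappa^i$. Polynomials of bounded weight form an invariant finite-dimensional space. Each action is triangular on it in the lexicographic order, with monomials in the $\alpha_i$ on the diagonal. Hence $\Phi(x(n))=u\Pi_nv$ for a fixed row $u$ and column $v$.

\paragraph{\bf Probes.}
Let $\ell_0=\dim\Alg$. A \emph{probe} picks $\ell\in\{0,\dots,\ell_0\}$ uniformly and performs $\ell$ uniformly chosen actions. The support of its product $W$ spans $\Alg$. Hence every $x\in\Alg$ equals $E[hW]$ for a bounded function $h$ of the probe, which we call a \emph{weight for $x$}.

\begin{lemma}\label{lem:reduce}
Let $f_1,\dots,f_l$ be functionals that do not all vanish on any nonzero ideal. Then $N(n)$ and $\sum_i\sup_\sigma E^\sigma|f_i(\Pi_n)|$ bound each other up to constants and bounded shifts.
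\end{lemma}
\begin{proof}
One direction is clear. For the other, $\|X\|\lesssim\sum|f_i(xXy)|$, where $x,y$ range over a basis. Run a probe, then a given scheduler for $n$ steps, then another probe. Averaging over the probes with weights for $x$ and $y$ gives
\[
E^\sigma|f_i(x\Pi_ny)|\lesssim\sum_{j\le2\ell_0}\sup_{\sigma'}E^{\sigma'}|f_i(\Pi_{n+j})| .\qquad\squareforqed
\]
\end{proof}

\section{Worst-Case Absolute Moments}
\label{sec:absolute}

\paragraph{\bf Contexts.}
Consider a normalised system. For a character $\chi$, let $A_\chi$ be the set of actions with $E|\chi(M_a)|=1$. A \emph{context} is a pair $c=(\chi,B)$ with $\emptyset\ne B\subseteq A_\chi$. It carries the following data.

\begin{itemize}
\item The \emph{tilted law} $Q$ gives the draw of $a\in B$ the density $|\chi(M_a)|$. For schedulers that use only $B$,
\begin{equation}\label{eq:tilt}
E_Q\big[h\,\Pi_n/\chi(\Pi_n)\big]=E\big[h\,\sgn\chi(\Pi_n)\,\Pi_n\big].
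\end{equation}
\item $\Alg_c$ is the unital algebra generated by the supports of the $M_a$, $a\in B$, under $Q$. A \emph{$c$-probe} is a probe that uses only $B$. Every $x\in\Alg_c$ has a weight on $c$-probes that vanishes when $\chi(W)=0$.
\item $T_a=E_Q[M_a/\chi(M_a)]$, and $T_c$ is the average of the $T_a$ over $a\in B$.
\item The idempotents $e_\varphi$ of $\Alg_c$ are chosen by (T2) to refine the spectral idempotents of $T_c$. Since $\chi(T_c)=1$, we have $(T_c-1)^je_\chi=0$ for large $j$.
\item For a character $\varphi$ of $\Alg_c$,
\[
\gamma_c(\varphi)=\sup\big\{p\ge1:\ E_Q|\varphi(M_a)/\chi(M_a)|^p\le1\text{ for all }a\in B\big\}\in[1,\infty].
\]
\end{itemize}
Contexts with the same $B$ and the same random variables $\chi(M_a)$, $a\in B$, receive the same idempotents.

We call $\varphi$ \emph{resonant} if $|\varphi(M_a)|=|\chi(M_a)|$ holds $Q$-a.s.\ for all $a\in B$. By normalisation, every extension of a resonant $\varphi$ to $\Alg$ vanishes on $M_a$ whenever $\chi$ does. So $(\varphi,B)$ is a context with the same $Q$, $\Alg_c$ and $\gamma_c$.

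\begin{definition}[Gains and degree]\label{def:gain}
A context $c=(\chi,B)$ has the following \emph{gain spaces}.
\begin{center}
\begin{tabular}{|l|l|l|c|}
\hline
\textbf{Type}&\textbf{Space}&\textbf{Condition}&\textbf{Weight}\\
\hline
waiting & $e_\chi\Alg_ce_\varphi$ & $\gamma_c(\varphi)<\infty$ & $1/\gamma_c(\varphi)$\\
jump & $e_\chi\Alg_c\cdot\operatorname{supp}(M_a\mid\chi(M_a)=0)$ & $a\in B$, $P(\chi(M_a)=0)>0$ & $1$\\
noise & $e_\varphi(\Rad\Alg_c)e_\chi$ & $\varphi$ resonant & $1/2$\\
drift & $e_\varphi\Alg_c(T_a-1)e_\chi$ & $\varphi$ resonant, $a\in B$ & $1$\\
\hline
\end{tabular}
\end{center}
A \emph{gain ideal} is the ideal of $\Alg$ generated by a gain space. Let $K$ be the ideal generated by the idempotents $e_\chi$ of all contexts $(\chi,B)$. For $w>0$, let $G_w$ be the sum of all products $J_1\cdots J_qK$, where the $J_i$ are gain ideals of total weight at least $w$. For $w\le0$, let $G_w=\Alg$. The \emph{degree} of the system is $d=\max\{w\geq0:G_w\ne0\}$.
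\end{definition}

The final factor $K$ expresses that a gain must be preserved until iteration $n$. We record three consequences of the definition, writing $G_{>w}=\bigcup_{w'>w}G_{w'}$.

\begin{itemize}
\item[(G1)] Every character vanishes on every gain space. For jumps, a character with value $1$ on $e_\chi$ agrees with $\chi$ on $\Alg_c$, so it is resonant and vanishes when $\chi$ does. Hence $G_{>0}\subseteq\Rad\Alg$, and only finitely many products are nonzero. Also $G_wG_{w'}\subseteq G_{w+w'}$.
\item[(G2)] Each gain space begins with an idempotent in $K$. So $J=KJ$ for every gain ideal $J$.
\item[(G3)] In a quotient system we use the images of the chosen idempotents. Its ideals $K$ and $G_w$ are then the images of the original ones. Indeed, either $e_\chi$ maps to $0$, and with it all gain spaces of $(\chi,B)$, or the data of $(\chi,B)$ map onto those of a context of the quotient.
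\end{itemize}

\paragraph{\bf Computing the Growth Order.}
Algorithm~\ref{algo} returns the rate and the degree. We first illustrate it, and then prove that its bound is sound and tight.

\begin{algorithm}[t]
\caption{Growth Order of a Worst-Case Absolute Moment}\label{algo}
\textbf{Input:} An effective demonic Prob-solvable loop and a rational polynomial $\Phi$\\
\textbf{Output:} The growth order of $V_\Phi$
\begin{algorithmic}[1]
\State Compute a system and vectors $u,v$ with $\Phi(x(n))=u\Pi_nv$
\State Factor $\Alg$ by the largest ideal on which $X\mapsto uXv$ vanishes
\State Let $\lambda$ be the rate; \textbf{if} $\Alg=0$ or $\lambda=0$ \textbf{then return} $(0,0)$
\State Replace each $M_a$ by $M_a/\lambda$
\State Compute $K$ and the gain ideals of all contexts
\State List the total weights of the nonzero products $J_1\cdots J_qK$ with $0\le q<\dim\Alg$
\State \textbf{return} $(\lambda,d)$, where $d$ is the maximum of this list
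\end{algorithmic}
\end{algorithm}

\begin{example}\label{ex:A}
In Fig.~\ref{fig:loops}(A) with $\Phi=x^2$, the algebra acts on polynomials of degree at most $2$. Its characters are $1,\alpha,\alpha^2$, where $\alpha$ is the multiplier. Under the first action, $E[\alpha]=3/4$, $E[\alpha^2]=7/8$ and $E[\alpha^{\log_25}]=1$. So $\lambda=1$, and only contexts with $\chi=1$ have nonzero gains.

Since $e_1$ has rank one, $e_1(\Rad\Alg)e_1=0$. Thus noise, drift and all products of two gain ideals vanish. There are no jumps. The waiting spaces for $\alpha$ and $\alpha^2$ have weights $\log_52$ and $\log_54$. The second one is nonzero: the maps $2x+1$ and $x/2+1$ generate a group containing a nontrivial translation, so any quadratic generates the whole module. Hence $d=\log_54$, which is transcendental by the Gelfond--Schneider theorem.
\end{example}

\begin{example}
In Fig.~\ref{fig:loops}(B), the row $(1,y,x)$ is multiplied by
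\[
M_\pm=\begin{pmatrix}1&\xi&\pm\xi\\0&1/2&\pm1/2\\0&0&1\end{pmatrix}.
\]
For $c=(1,A)$ we get $T_c=\operatorname{diag}(1,1/2,1)$ and $e_1=\operatorname{diag}(1,0,1)$. The drift element $e_1M_+(T_+-1)e_1$ has the entry $\xi/2\neq0$ in position $(1,3)$. Products of two gain ideals vanish, so the order is $(1,1)$.
\end{example}

\subsection{Soundness}

For $s>1$, we call a system \emph{$s$-tame} if for all $a$ and $\varphi$, either $|\varphi(M_a)|=1$ a.s.\ or $E|\varphi(M_a)|^s<1$. The second part of the next theorem is needed for the induction.

\begin{theorem}[Soundness]\label{thm:upper}
A normalised system of degree $d$ satisfies $\|\Pi_n\|_1\preceq n^d$. If it is $s$-tame and $d<1/s$, then also $\|\Pi_n\|_s\preceq n^d$.
\end{theorem}

\begin{proof}
We prove both parts by induction on $\dim\Alg$, with $s=1$ in the first. We always have $\|\varphi(\Pi_n)\|_s\le1$, which settles the case $\Rad\Alg=0$. Fix $\vartheta<1$ with $\|\varphi(M_a)\|_s\le\vartheta$ whenever $a\notin A_\varphi$.

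Take $z,\chi,\psi$ as in (T3). By induction, $\Pi_n$ obeys the bound modulo $z$. So it suffices to bound
\[
S(n)=\max_{m\le n}\sup_\sigma\|f(\Pi_m)\|_s
\]
for one functional $f$ with $f(z)=1$.

Choose elements $b_i\in G_{w_i}$, with $0\le w_i\le d$, that form a basis of $\Alg/\Real z$ \emph{adapted} to the filtration. This means that those with $w_i\ge w$ span the image of $G_w$. The coordinate $b_i^*$ vanishes on the ideal $\Real z+G_{>w_i}$. By (G3) and induction,
\begin{equation}\label{eq:coord}
\|b_i^*(\Pi_m)\|_s\preceq n^{w_i}\qquad(m\le n).
\end{equation}
This holds for all schedulers. It therefore also holds conditionally on the past, for any stretch of steps whose length is known at its start.

If $w_i+w_j>d$, then $b_ib_j=0$ and both weights are positive, so $\beta(b_i,b_j)=0$. Hence the products $\Pi',\Pi''$ of two consecutive stretches of at most $n$ steps satisfy
\begin{equation}\label{eq:cross}
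\|\beta(\Pi',\Pi'')\|_s\preceq n^d .
\end{equation}

\emph{Case 1: $d\ge1$.} By~\eqref{eq:beta} and~\eqref{eq:cross}, $S(2n)\le2S(n)+O(n^{d+\varepsilon})$. Thus $S(n)\preceq n^d$.

\emph{Case 2: $A_\psi=\emptyset$.} Splitting off the last step in~\eqref{eq:beta} gives $S(n)\le\vartheta S(n)+O(n^{d+\varepsilon})$. Since $S(n)$ is finite, the bound follows.

\emph{Case 3: $d<1/s$ and $A_\psi\ne\emptyset$.} Pick $e\in K$ with $\psi(e)=1$. Let $e_\chi$ belong to the context $(\chi,A_\chi)$, or put $e_\chi=1$ if $A_\chi$ is empty. Replace $f$ by $X\mapsto f(e_\chi Xe)$.

Write $\Pi_m=R\,\Pi'$ with $R=\Pi_\tau M$. Here $\tau\le m$ counts the initial steps with actions in $A_\chi$, and $M$ is the next factor, or $1$ if $\tau=m$. The functional $y\mapsto f(Ry)-\chi(R)f(y)$ vanishes at $z$, so
\begin{equation}\label{eq:run}
f(\Pi_m)=\chi(R)f(\Pi')+\sum_i\big(f(Rb_i)-\chi(R)f(b_i)\big)\,b_i^*(\Pi').
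\end{equation}
The first term has norm at most $\vartheta S(n)+|f(1)|$.

For fixed $b\in\Alg$ we have $bb_ie\in G_{w_i}\cap K$. So $g(X)=f(Xbb_i)$ vanishes on every product of gain ideals of weight greater than $d-w_i$. Lemma~\ref{lem:stopped} below gives $\|g(\Pi_\tau)\|_s\preceq n^{d-w_i}$; this is trivial if $A_\chi=\emptyset$. Expanding $M$ in a basis, we get $\|f(Rb_i)\|_s\preceq n^{d-w_i}$. With the conditional form of~\eqref{eq:coord}, equation~\eqref{eq:run} now yields $S(n)\le\vartheta S(n)+O(n^{d+\varepsilon})$.
\qed
\end{proof}

It remains to prove the lemma, which limits what a scheduler can gain by stopping.

\begin{lemma}\label{lem:stopped}
Assume Theorem~\ref{thm:upper} in dimensions below $\dim\Alg$. Let $s=1$, or let the system be $s$-tame. Let $c=(\chi,B)$ be a context and $0\le w<1/s$. Let $g$ be a functional with $g(e_\chi X)=g(X)$ that vanishes on all products of gain ideals of weight greater than $w$. Then $\|g(\Pi_\tau)\|_s\preceq n^w$ for all schedulers using $B$ and all stopping times $\tau\le n$.
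\end{lemma}

\begin{proof}
\emph{Step 1: a tame system.} Jumps have weight $1>w$, so $g(\Pi_\tau)=0$ when $\chi(\Pi_\tau)=0$. Hence
\[
E|g(\Pi_\tau)|^s=E_Q\big|g\big(\Pi_\tau/\chi(\Pi_\tau)\big)\big|^s .
\]
For $s>1$ this uses that $|\chi|=1$ on $B$.

Let $I$ be the largest ideal of $\Alg_c$ on which $g$ vanishes. Consider the system over $\Alg_c/I$ whose actions are $\Skip$ and the elements $M_a/\chi(M_a)$, $a\in B$, under $Q$. Fix $p\in(s,1/w)$. If $\gamma_c(\varphi)\le p$, the waiting space of $\varphi$ has weight greater than $w$, so $e_\varphi\in I$. Thus every remaining character has $\gamma_c(\varphi)>p$. By Jensen's inequality, the new system is $p$-tame.

Apart from $\Skip$, a context of the new system consists of a character $\varphi$ and a set $B'\subseteq B$ on which $|\varphi|=|\chi|$. If $B'$ is empty, it has no nonzero gains. Otherwise its gain spaces are images of those of the original context $(\varphi,B')$, with the same weights. Here we use that averaging with $T_{\Skip}=1$ preserves spectral idempotents. So the new system has degree at most $w$.

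From now on we work in the new system, where stopping can be done by $\Skip$. It suffices to prove $E\|\Pi_n\|^p\preceq n$ for powers of two $n$, and then to let $p$ tend to $1/w$.

\emph{Step 2: a dyadic decomposition.} We may assume that the radical is nonzero. Take $z$ as in (T3), with right character $\psi$. By the choice of $I$ we have $g(e_\chi z)=g(z)\ne0$. So the left character of $z$ is $\chi$, which now equals $1$ in every step. Modulo $z$, the required bound holds by assumption.

The set $A_\psi$ contains $\Skip$, and $\chi$ is resonant in the context $c'=(\psi,A_\psi)$. Let $e'_\chi,e'_\psi$ be the idempotents of $c'$. Take a functional $f_0$ with $f_0(z)=1$, and put
\[
f(X)=f_0\big(e'_\chi(X-\psi(X))e'_\psi\big).
\]
Then $f(z)=1$ and $f(1)=0$. The drift spaces vanish, since $w<1$. Hence $f(\Pi_t)/\psi(\Pi_t)$ is a martingale starting at $0$ under every scheduler that uses only $A_\psi$. If $p>2$, then $w<1/2$, so the noise spaces vanish too, and $f=0$ on $\Alg_{c'}$.

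For a dyadic interval $D$ of steps, let $\Pi_D$ be its product. Put $Z_D=f(\Pi_D)$ if $D$ is a single step, and $Z_D=\beta(\Pi_{D'},\Pi_{D''})$ if $D$ has halves $D',D''$. Iterating~\eqref{eq:beta} gives
\begin{equation}\label{eq:dyadic}
f(\Pi_n)=\sum_DZ_D\,\psi(\text{product of the steps after }D).
\end{equation}
The derivation of~\eqref{eq:cross} uses only smaller dimensions. It shows that
\[
m_D:=\sup_\sigma E|Z_D|^p\preceq|D|^{pw}\le|D| .
\]

\emph{Step 3: one interval.} We claim that for every real $X$ and every scheduler on $D$,
\begin{equation}\label{eq:block}
E\big|X\psi(\Pi_D)+Z_D\big|^p\le|X|^p+Cm_D .
\end{equation}
Let $\Omega$ be the event that an action outside $A_\psi$ is used. Conditioning on the first such action gives $E[|\psi(\Pi_D)|^p;\Omega]\le\vartheta P(\Omega)$ for a constant $\vartheta<1$.

Modify the scheduler so that it plays $\Skip$ in place of this action and of all later ones. Let $\psi^\circ,Z^\circ$ be the resulting values. They agree with $\psi(\Pi_D),Z_D$ outside $\Omega$, and $|\psi^\circ|=1$. The martingale property on $D$ and on its halves gives $E[Z^\circ/\psi^\circ]=0$. For $p>2$ we even have $Z^\circ=0$. For $p\le2$ we use the elementary inequality
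\[
|X+Y|^p\le|X|^p+p|X|^{p-1}\sgn(X)\,Y+C|Y|^p .
\]
In both cases, $E|X\psi^\circ+Z^\circ|^p\le|X|^p+Cm_D$.

On $\Omega$ we have, for every $\eta\in(0,1)$,
\begin{align*}
|X\psi(\Pi_D)+Z_D|^p&\le(1+\eta)|X\psi(\Pi_D)|^p+C_\eta|Z_D|^p,\\
|X\psi^\circ+Z^\circ|^p&\ge(1-\eta)|X|^p-C_\eta|Z^\circ|^p .
\end{align*}
Choose $\eta$ with $(1+\eta)\vartheta\le1-\eta$. Then the original expectation exceeds the modified one by at most $2C_\eta m_D$, which proves~\eqref{eq:block}.

Finally, apply~\eqref{eq:block} successively to the intervals of one length, conditionally on the past. The part of~\eqref{eq:dyadic} with that length has $p$th moment at most $C\sum_Dm_D\preceq n$. There are $1+\log_2n$ lengths, so $E|f(\Pi_n)|^p\preceq n$.
\qed
\end{proof}

\subsection{Tightness}

Let $\cR_n$ be the convex hull of the elements $E^\sigma[h\Pi_m]$, where $m\le n$ and $h$ is a random variable with $|h|\le1$. We have $\cR_n\cR_m\subseteq\cR_{n+m}$, and probes show that $\cR_{\ell_0}$ contains a ball around $0$. Elements of $\cR_n$ have norm at most $\max_{m\le n}N(m)$. Define
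\[
F_w=\{x\in\Alg:\ \text{for every }\varepsilon>0,\ n^{w-\varepsilon}x\in\cR_n\text{ for all large }n\}.
\]
Constant factors in sizes and lengths are absorbed by $\varepsilon$. So each $F_w$ is an ideal, and $F_0=\Alg$.

\begin{theorem}[Tightness]\label{thm:lower}
In a normalised system, $G_w\subseteq F_w$ for all $w\geq0$. In particular, $n^d\preceq\max_{m\le n}N(m)$.
\end{theorem}

\begin{proof}
We use induction on $\dim\Alg$ and may assume $d>0$.

\emph{It suffices to show $F_d\ne0$.} Suppose this holds, and let $x\in G_w$ with $w\le d$. Induction in $\Alg/F_d$ gives $y\in\cR_n$ with $y-n^{w-\varepsilon}x\in F_d$. By Theorem~\ref{thm:upper}, this difference has norm $O(n^{d+\varepsilon})$. So its multiple by $n^{-3\varepsilon}$ lies in $\cR_n$ for large $n$. It follows that $n^{w-4\varepsilon}x\in2\cR_n$, and hence $x\in F_w$.

Now take a nonzero product $J_1\cdots J_qK$ of weight $d$. If $q\ge2$, then by (G2) there are $x\in G_w$ and $y\in G_{w'}$ with $xy\ne0$, $w+w'=d$ and $w,w'>0$. By induction, $\cR_n$ contains elements congruent to $n^{w-\varepsilon}x$ and $n^{w'-\varepsilon}y$ modulo $G_d$. As $G_{>d}=0$, their product is exactly $n^{d-2\varepsilon}xy$. Thus $xy\in F_d$.

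So let $q=1$, and let $J_1$ come from $c=(\chi,B)$. We call an element with a given property \emph{deepest} if it lies in the highest possible power of $\Rad\Alg_c$.

\smallskip
\emph{Waiting.} Here $d=1/\gamma$ with $\gamma=\gamma_c(\varphi)$. There are a context $c'=(\psi,B')$ with idempotent $e'=e_\psi$, an element $y\in e_\varphi\Alg e'$, and a deepest $x\in e_\chi\Alg_ce_\varphi$ such that $z=xy\ne0$. For $L,W\in\Alg_c$ and $R\in\Alg_{c'}$ we have
\begin{equation}\label{eq:isolate}
e_\chi L\,x\,W\,y\,R\,e'=\chi(L)\varphi(W)\psi(R)\,z .
\end{equation}
For $L$ and $W$, this holds because $x$ is deepest. For $R$, it holds because $z\,e'(\Rad\Alg_{c'})e'\subseteq G_{d+1/2}=0$.

Choose $a\in B$ for which $Y=|\varphi(M_a)/\chi(M_a)|^\gamma$ is nonconstant and has $Q$-mean $1$. An \emph{attempt} consists of a $c$-probe followed by at most $C\log n$ repetitions of $a$. It stops and \emph{succeeds} as soon as the product $W$ of these repetitions satisfies $\chi(W)\ne0$ and $|\varphi(W)/\chi(W)|^\gamma\ge n$. Under the further tilt by $Y$, the steps $\log Y$ are bounded and have positive mean. So for large $C$, success has probability at least $1/2$ under that tilt. Changing the measure back gives
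\[
1/n\lesssim Q(\text{success})\le1/n .
\]

The scheduler makes up to $k=\lfloor n/(\ell_0+C\log n)\rfloor$ attempts. After the first success it runs an unrestricted probe. It then repeats an action of $B'$ until it has made $n$ steps, not counting the last two probes. Let $L$ be the product of the failed attempts, $R$ that of the final stretch, and $\Pi$ that of the whole run. Let $h$ be $\sgn(\chi(L)\varphi(W)\psi(R))$ times the weights for $x$ and $y$ on the last two probes. Put $h=0$ if no attempt succeeds.

Averaging over these two probes first, and using~\eqref{eq:isolate}, we obtain
\[
e_\chi E[h\Pi]e'=\sum_{j<k}Q(\text{failure})^j\;E_Q\big[|\varphi(W)/\chi(W)|;\text{success}\big]\;z .
\]
The coefficient of $z$ is $\gtrsim n^{1/\gamma}/\log n$. The length of a successful run takes only the values $n,\dots,n+2\ell_0$. Hence $z\in F_d$.

\smallskip
\emph{Jump.} Here $d=1$. Choose $z=xmy\ne0$, where $x\in e_\chi\Alg_c$ is deepest, $y\in\Alg e'$ is as above, and $m=E[h_0M_a]$ for a bounded $h_0$ supported on $\{\chi(M_a)=0\}$. An attempt is now a $c$-probe followed by one step with $a$. It succeeds if $\chi$ vanishes on that step. Use the same construction, with $h_0$ in place of $\sgn\varphi(W)$. Failure has $Q$-probability $1$, so each of the $\lfloor n/(\ell_0+1)\rfloor$ attempts contributes $z$. Hence $z\in F_1$.

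\smallskip
\emph{Noise.} Here $d=1/2$, so all drift spaces vanish. Let $x\ne0$ be deepest in $e_\varphi(\Rad\Alg_c)e_\chi$. Choose actions uniformly from $B$ and work under $Q$. Write
\[
x=\sum_{\ell\le\ell_0}E_Q\big[h_\ell\,\Pi_\ell/\chi(\Pi_\ell)\big],
\]
where $h_\ell$ is a bounded function of the first $\ell$ steps. The sum $h=\sum h_\ell$ has mean $\chi(x)=0$. Divide $n=k\ell_0$ steps into blocks of length $\ell_0$, and put
\[
H=\sum_{j<k}\frac{\chi(\Pi_{j\ell_0})}{\varphi(\Pi_{j\ell_0})}\,h(\text{block }j+1).
\]
Then $E_Q[H\,e_\varphi\Pi_ne_\chi/\chi(\Pi_n)]=kx$. Indeed, the steps after those tested by $h_\ell$ contribute a power of $T_c$. This power can be dropped, because $e_\varphi\Alg_c(T_c-1)e_\chi=0$. The steps before the block, with product $L$, contribute $e_\varphi Lx/\varphi(L)=x$.

The sum $H$ is a martingale with bounded increments. By Azuma's inequality, $Q(|H|>n^{1/2+\varepsilon})$ decays faster than every power of $n$.

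Moreover, $e_\varphi\Alg_ce_{\varphi'}\Alg_ce_\chi\subseteq G_{>1/2}=0$ whenever $\gamma_c(\varphi')<2$. So $e_\varphi\Pi_ne_\chi/\chi(\Pi_n)$ depends only on a quotient of $\Alg_c$ in which all characters satisfy $E_Q|\varphi'/\chi|^2\le1$. An entry of a product of $n$ triangular matrices is a sum of $n^{O(1)}$ terms, each with boundedly many off-diagonal factors. Hence this element has $L^2(Q)$-norm $n^{O(1)}$.

By Cauchy--Schwarz, truncating $H$ at $n^{1/2+\varepsilon}$ changes the expectation $kx$ by $o(1)$. For large $n$ this error lies in $\cR_{\ell_0}$. With~\eqref{eq:tilt}, we conclude that $x\in F_{1/2}$.

\smallskip
\emph{Drift.} Here $d=1$. Suppose first that $e_\varphi\Alg_c(T_c-1)e_\chi\ne0$. Let $j\ge1$ be maximal with $z=(T_c-1)^je_\chi\ne0$. Then $(T_c^n-1)(T_c-1)^{j-1}e_\chi=nz$. Since $T_c^n\in\cR_n$ by~\eqref{eq:tilt}, we get $z\in F_1$.

Otherwise, choose $a\in B$ and a deepest $x\in e_\varphi\Alg_c$ with $z=x(T_a-1)e_\chi\ne0$. After scaling, $x=E_Q[hW/\chi(W)]$ for a $c$-probe $W$ and $|h|\le1$. The scheduler plays $k=\lfloor n/(\ell_0+1)\rfloor$ \emph{rounds}, and afterwards uniform actions from $B$. A round is a $c$-probe followed by one action drawn from
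\begin{equation}\label{eq:bias}
(1-\theta)\cdot\text{uniform}(B)+\theta\cdot(\text{point mass at }a).
\end{equation}
Here $\theta=\sgn(\varphi(L)\chi(L))\,h/|B|$, where $L$ is the product before the round. Since $|\theta|\le1/|B|$, this is a probability distribution. Telescoping gives
\[
e_\varphi\Big(E_Q\Big[\frac{\Pi_n}{\chi(\Pi_n)}\Big]-1\Big)e_\chi
=\sum_{t<n}E_Q\Big[e_\varphi\frac{\Pi_t}{\chi(\Pi_t)}(T_{a_{t+1}}-1)e_\chi\Big].
\]
Uniform steps contribute $0$. The last step of a round contributes $e_\varphi E_Q[L/\varphi(L)]\,z/|B|=z/|B|$. So the sum is $kz/|B|$, and $z\in F_1$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main} for $V_\Phi$]
If the rate is $0$, then long products vanish. Otherwise, Lemma~\ref{lem:reduce} and Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $V_\Phi$ has the order described by Algorithm~\ref{algo}. A finite $\gamma_c(\varphi)$ is the least of the positive roots of $E_Q|\varphi(M_a)/\chi(M_a)|^\gamma=1$, over those $a\in B$ for which the modulus of the ratio can exceed $1$. This gives~\eqref{eq:form}. If all $|\alpha_i|$ are constant in each action, no such $a$ exists, and all weights are $1/2$ or $1$.

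For effective loops, the characters, the rate and the $T_a$ are rational. The span of the support of $M_a$, given the multipliers, is the range of a computable rational second-moment matrix. All algebras, idempotents and ideals are therefore computed by linear algebra over $\mathbb{Q}$. The roots $\gamma$ are approximated by bisection.
\qed
\end{proof}

\section{Worst-Case Signed Moments}
\label{sec:signed}

A fluctuation contributes to $U_\Phi$ only if the scheduler can profit from its sign, so $U_\Phi$ may be much smaller than $V_\Phi$. We first analyse accumulated rewards and then reduce $U_\Phi$ to them.

\paragraph{\bf Accumulated Rewards.}
Consider a normalised system that contains $\Skip$, so that $K=\Alg$. Let $Y\ne0$ be a left $\Alg$-module generated by \emph{rewards} $r_a$, with $r_{\Skip}=0$. Put
\[
\delta_n=E^\sigma\sum_{t<n}\Pi_t\,r_{a_{t+1}}\in Y .
\]

For each character $\chi$, consider the context $c=(\chi,A_\chi)$. Let $\bar M$ and $\bar r$ be the averages of $E[M_a]$ and $r_a$ over $A_\chi$. Write $\bar r=r^*+(1-\bar M)g$, where $r^*$ lies in the generalised eigenspace of $\bar M$ for the eigenvalue $1$. The \emph{corrected rewards} $r'_a=r_a+(E[M_a]-1)g$ have average $r^*$ over $A_\chi$. Their expected total is
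\begin{equation}\label{eq:corrected}
\delta'_n=\delta_n+E[\Pi_n]g-g .
\end{equation}
Let $Y_1$ be the submodule generated by the spaces $e_\chi\Alg_cr'_a$, for all $\chi$ and $a\in A_\chi$. Define
\[
H_w=G_wY+G_{w-1}Y_1,\qquad d'=\max\{w\ge0:H_w\ne0\}.
\]
Then $G_{w'}H_w\subseteq H_{w'+w}$ for $w,w'\geq0$.

\begin{proposition}\label{prop:reward}
We have $\sup_\sigma\|\delta_n\|=n^{d'+o(1)}$. The same holds for $\sup_\sigma|u\delta_n|$ if the functional $u$ vanishes on no nonzero submodule.
\end{proposition}

\begin{proof}
Both bounds are proved by induction on $\dim Y$, keeping $\Alg$ fixed. All the data above pass to quotient modules.

\emph{Upper bound.} Let $z$ span a submodule, with character $\chi$. Take a functional $f$ with $f(z)=1$ and $f(e_\chi y)=f(y)$. It suffices to bound $S(n)=\sup_\sigma|f(\delta_n)|$, which is nondecreasing because of $\Skip$.

Choose an adapted basis $y_i\in H_{w_i}$ of $Y/\Real z$. By induction, the $i$th coordinate of $\delta_n$ is $\preceq n^{w_i}$. The functional $X\mapsto f(Xy_i)-\chi(X)f(y_i)$ vanishes on $G_{>d'-w_i}$. By Theorem~\ref{thm:upper} and (G3), its $L^1$-norm at $\Pi_\tau$ is $\preceq n^{d'-w_i}$ for every stopping time $\tau\le n$. Write $\delta_n=\delta_\tau+E[\Pi_\tau\tilde\delta]$, where $\tilde\delta$ is the conditional expected reward of the remaining steps. Then
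\[
f(\delta_n)=f(\delta_\tau)+E\big[\chi(\Pi_\tau)f(\tilde\delta)\big]+O(n^{d'+\varepsilon}).
\]
If $d'\ge1$, splitting in the middle gives $S(2n)\le2S(n)+O(n^{d'+\varepsilon})$, which suffices.

If $d'<1$, then $Y_1=0$ and all jump spaces annihilate $Y$. So $f(\Pi_tr'_a)=0$ for $a\in A_\chi$, as long as only actions from $A_\chi$ have been used. Let $\tau$ be the first step with another action, or $n$ if there is none. Apply~\eqref{eq:corrected} to the initial steps in $A_\chi$. Theorem~\ref{thm:upper} bounds the term involving $g$ and the reward of the one remaining step, so $|f(\delta_\tau)|\preceq n^{d'}$. Also $E[|\chi(\Pi_\tau)|;\tau<n]\le\vartheta<1$. Hence $S(n)\le\vartheta S(n)+O(n^{d'+\varepsilon})$.

\emph{Lower bound.} Let $\cD_n$ be the convex hull of all $\pm\delta_n$. We have
\begin{equation}\label{eq:RD}
\cR_n\cD_m\subseteq2\cD_{n+m}.
\end{equation}
To see this, follow one scheduler and observe $h$. Then follow a second scheduler with probability $(1\pm h)/2$, and skip otherwise. The two total rewards differ by $E[h\Pi_n]\delta_m$. In particular, some $\cD_\ell$ contains a ball of $Y$, and the claim about $u$ follows from the claim about the norm.

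Define submodules $F'_w$ from $\cD_n$ as $F_w$ was defined from $\cR_n$. We show $H_w\subseteq F'_w$. As in Theorem~\ref{thm:lower}, it suffices to prove $F'_{d'}\ne0$. If $G_{d'}Y\ne0$, this follows from Theorem~\ref{thm:lower} and~\eqref{eq:RD}. Otherwise $d'\ge1$, and $xy\ne0$ for some $x\in G_{d'-1}$ and $y\in Y_1$.

If $d'>1$, induction gives an element of $\cD_n$ congruent to $n^{1-\varepsilon}y$ modulo $H_{d'}$. Multiplying it by $n^{d'-1-\varepsilon}x\in\cR_n$ shows $xy\in F'_{d'}$.

If $d'=1$, choose $\chi$, $a\in A_\chi$ and a deepest $x\in e_\chi\Alg_c$ with $xr'_a\ne0$. By~\eqref{eq:corrected} and~\eqref{eq:RD}, every $\delta'_n$ lies in $C\cD_{n+\ell}$. If $r^*\ne0$, uniform actions from $A_\chi$ give $\delta'_n=\sum_{t<n}\bar M^tr^*$. Let $j$ be maximal with $(\bar M-1)^jr^*\ne0$. Then $(\bar M-1)^j\delta'_n=n(\bar M-1)^jr^*$, so $F'_1\neq0$.

If $r^*=0$, scale $x$ so that it has a weight $h$ on $c$-probes with $|h|\le1$. Play the rounds~\eqref{eq:bias} with $B=A_\chi$ and $\theta=\sgn\chi(L)\,h/|B|$. Uniform steps contribute nothing to $e_\chi\delta'_n$. Each round contributes $E|\chi(L)|\,xr'_a/|B|=xr'_a/|B|$. So again $F'_1\ne0$.
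\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main} for $U_\Phi$]
Write $\Phi(x(n))=u\Pi_nv$, with matrices of size $l$. Let $T$ be the average of the $E[M_a]$ over all actions, and put $\Delta_a=E[M_a]-T$. Telescoping gives
\[
W(n;v):=\sup_\sigma\big|u(E[\Pi_n]-T^n)v\big|
=\sup_\sigma\Big|\sum_{t<n}E[u\Pi_t\Delta_{a_{t+1}}]\,T^{n-1-t}v\Big| .
\]
The uniform scheduler has $E[\Pi_n]=T^n$. So $U_\Phi(n)$ equals $|uT^nv|+W(n;v)$ up to constant factors. The order of $|uT^nv|$ is read off from its C-finite closed form.

Next, $W(n;\cdot)$ is a seminorm, and $W(n;Tv)\le W(n+1;v)$. The components $v_\mu$ of $v$ in the generalised eigenspaces of $T$ are polynomials in $T$ applied to $v$. So it suffices to find the order of $W(n;v_\mu)$ for each eigenvalue $\mu$.

Let $(\lambda_\mu,d_\mu)$ be the largest order among the sequences $\sup_\sigma E|u\Pi_n\Delta_aT^jv_\mu|$, for $a\in A$ and $j<l$. It is given by Section~\ref{sec:absolute}. If $\lambda_\mu=\mu=0$, then $W(n;v_\mu)$ is eventually zero.

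\emph{Case 1: $\lambda_\mu>|\mu|$.} Then $W(n;v_\mu)$ has order $(\lambda_\mu,d_\mu)$. The upper bound is a geometric sum. For the lower bound, follow any scheduler for $n$ steps. Bias the next step as in~\eqref{eq:bias}, with $B=A$ and $\theta=\sgn(u\Pi_n\Delta_aT^jv_\mu)/|A|$, and then make $j$ uniform steps. The bias changes the expectation by $E|u\Pi_n\Delta_aT^jv_\mu|/|A|$.

\emph{Case 2: $\lambda_\mu\le|\mu|$ and $\mu\ne0$.} Write $T^{n-1-t}v_\mu=\mu^{n-t}\sum_in^iq_i(t)$ with vector polynomials $q_i$, and put
\[
S_i(n)=\sup_\sigma\Big|\sum_{t<n}\mu^{-t}E[u\Pi_t\Delta_{a_{t+1}}]\,q_i(t)\Big| .
\]
This is an accumulated reward for the matrices $(M_a/\mu)\otimes C$, where the unipotent matrix $C$ advances the row $(1,t,\dots,t^l)$. Let $Y$ be the module generated by the rewards, factored by the largest submodule that the initial row annihilates. If $Y=0$, then $S_i=0$. Otherwise, the system acting on $Y$ is normalised, by Lemma~\ref{lem:reduce} and $\lambda_\mu\le|\mu|$.

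Adding $\Skip$ does not change $S_i$. A scheduler can omit its skips and finish with uniform actions, whose expected reward is $0$. So Proposition~\ref{prop:reward} gives $S_i(n)=n^{d'_i+o(1)}$.

Clearly $W(n;v_\mu)\le|\mu|^n\sum_in^iS_i(n)$. Conversely, if a scheduler is uniform after step $n$, then $\mu^{-m}u(E[\Pi_m]-T^m)v_\mu$ is a polynomial in $m\ge n$. Its $i$th coefficient is the sum in the definition of $S_i(n)$. Interpolation gives, for large $n$,
\[
n^iS_i(n)\lesssim\max_{n\le m\le2n}|\mu|^{-m}W(m;v_\mu).
\]
Hence $W(n;v_\mu)$ has order $(|\mu|,\max_i(i+d'_i))$, where $i$ ranges over the indices with $S_i\ne0$. It is zero if there are none.

All exponents obtained have the form~\eqref{eq:form}, and they are half-integers if the $|\alpha_i|$ are constant in each action. For effective loops, $T$ is triangular and rational, so every step is computable as before.
\qed
\end{proof}

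\section{Bounded Moments and Limits of Automation}
\label{sec:bounded}

In Fig.~\ref{fig:loops}(C), the scheduler can wait for any prescribed value of $x$, so $V_x$ is unbounded. On the other hand, $x$ reaches $j$ within $n$ steps with probability at most $n2^{-j}$, so $V_x(n)=O(\log n)$. Thus the term $o(1)$ cannot be dropped, and the growth order alone does not decide boundedness.

\begin{proof}[of Theorem~\ref{thm:bounded}]
Run Algorithm~\ref{algo}. Whether $d=0$ is decidable, since all gain weights are positive. Only the case $(\lambda,d)=(1,0)$ needs further work. We claim that $N$ is then bounded if and only if, for every context $c=(\chi,A_\chi)$ and every $y\in K$, the set
\[
X_{c,y}=\big\{e_\chi Wy/\chi(W):\ W\text{ a product of outcomes of actions in }A_\chi,\ \chi(W)\ne0\big\}
\]
is bounded.

Suppose these sets are bounded. This property passes to quotients. In Case~3 of Theorem~\ref{thm:upper} it gives $|g(\Pi_\tau)|\lesssim|\chi(\Pi_\tau)|$, because $g$ vanishes on jump ideals. Use this in place of Lemma~\ref{lem:stopped}. All estimates of that induction then become $O(1)$.

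Conversely, suppose $X_{c,y}$ is unbounded. We may assume $y\in\Alg e'$, where $e'=e_\psi$ belongs to a context $c'=(\psi,B')$. As $d=0$, all noise spaces vanish. So $e_\chi Le_\chi=\chi(L)e_\chi$ on $\Alg_c$, and $e'Re'=\psi(R)e'$ on $\Alg_{c'}$.

Given $r>0$, take $W$ with $\|e_\chi Wy/\chi(W)\|\ge r$. The idempotent $e_\chi$ is a linear combination of finitely many products $W'$ of the same kind. So for every $L\in\Alg_c$, one of them satisfies $\|LW'Wy\|\gtrsim r|\chi(LW'W)|$. Under $Q$, with uniform actions from $A_\chi$, there is therefore an a.s.\ finite stopping time $\tau$ with $\|\Pi_\tau y\|\gtrsim r|\chi(\Pi_\tau)|$. If $\tau\le n$, run a probe for $y$, followed by $n-\tau$ actions from $B'$. This gives
\[
\max_{j\le\ell_0}N(n+j)\gtrsim E\big[\|\Pi_\tau y\|;\tau\le n\big]\gtrsim r\,Q(\tau\le n).
\]
The constants do not depend on $r$, so $N$ is unbounded. The claim follows.

It remains to test $X_{c,y}$ for $y$ in a basis of $K$. Regard each outcome $M/\chi(M)$ as a separate action. By Lemma~\ref{lem:reduce}, we must decide boundedness for a system without randomness. Such a system is bounded if its rate is below $1$. It is unbounded if its rate exceeds $1$, or if its rate is $1$ and its degree is positive. Lemma~\ref{lem:det} settles the remaining case.
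\qed
\end{proof}

\begin{lemma}\label{lem:det}
If a normalised system has no randomness and all its noise spaces vanish, then its products are bounded.
\end{lemma}
\begin{proof}
The hypothesis passes to subsets of actions and to quotients. We use induction on $|A|$, and then on $\dim\Alg$. The case $\Rad\Alg=0$ is clear. Cut a sequence of actions into shortest blocks that contain every action, followed by a remainder that omits one. A block without its last step also omits an action. So the products of all blocks and remainders are bounded, by induction.

Take $z,\chi,\psi$ as in (T3), and $f$ with $f(z)=1$. Products are bounded modulo $z$. The characters $\chi,\psi$ cannot both have modulus $1$ on all actions, since $z$ would then lie in a noise space. So one of them, say $\psi$, has modulus at most $\vartheta<1$ on every block $W$. By~\eqref{eq:beta}, $|f(LW)|\le\vartheta|f(L)|+O(1)$ for every product $L$. Hence $f$ is bounded. The case of $\chi$ is symmetric.
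\qed
\end{proof}

We can thus decide whether some invariant $E|\Phi|\le C$ holds. We cannot decide whether a given one does.

\begin{proposition}
It is undecidable whether $V_\Phi(n)\le1$ for all $n$, even for effective loops without randomness.
\end{proposition}
\begin{proof}
Let $D$ be an integer polynomial in $x_1,\dots,x_k$. Compute an integer $C$ such that $1+D(x)^2\le C^{n+1}$ for all $x\in\Nat^k$ with sum $n$. Start from $x=0$ and $y=1/C$. Let action $i$ increment $x_i$ and divide $y$ by $C$. The polynomial $\Phi=1+(1-D^2)y$ is nonnegative on all reachable states, and it exceeds $1$ exactly when $D(x)=0$. The claim follows from the undecidability of Hilbert's tenth problem~\cite{Mat93}.
\qed
\end{proof}

The triangular shape of the updates is also essential. With mutually dependent linear updates, the problem of Theorem~\ref{thm:bounded} contains the boundedness problem for products of two rational matrices, which is undecidable~\cite{BT00}.

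\section{Related Work}
\label{sec:related}

The recurrence-based method of~\cite{BKS19} has been extended to moment-computable loops~\cite{MSBK22}. For these, the strongest polynomial invariant among moments of bounded order is computable~\cite{MMK24}. The work of~\cite{SWKO26} derives moment bounds after termination by optional stopping. Demonic choice is central to the calculus of~\cite{McIverM05}, and supermartingale templates bound costs and moments of runtimes in its presence~\cite{Kura19,Wang19}. Those methods handle guards, which our model does not. In return, our bounds need no template and come with matching lower bounds. Asymptotic estimates under schedulers have also been studied for probabilistic vector addition systems~\cite{AK23}, whose updates are additive.

Without randomness, the strongest polynomial equalities of nondeterministic affine programs are computable~\cite{HOPW18}. Polynomial growth degrees are computable for nonnegative integer matrices~\cite{JPB08}, for integer weighted automata~\cite{CDL23}, and for a class of bounded loop programs~\cite{BH20}. The exponents there are integers. Resonance is known to drive polynomial growth in switched linear systems~\cite{CMS12}, where non-triangular examples can grow sublinearly~\cite{PJ15}. To the best of our knowledge, growth orders under schedulers that react to random outcomes had not been determined for Prob-solvable loops.

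Several of our tools have clear origins. Equations $E[Y^\gamma]=1$ give the tail indices in the theory of Kesten~\cite{Kesten73} and Goldie~\cite{Goldie91}, which explains the weights of waiting. For triangular $2\times2$ matrices without a scheduler, tilting by a diagonal entry and the distinction between noise and drift appear in~\cite{DZ18,DM21}. Weighted filtrations go back to the study of growth in nilpotent groups~\cite{Gui73}. The decomposition~\eqref{eq:dyadic} follows the sewing arguments of rough path theory~\cite{Lyons98,Le20}. What we add is a complete list of the gains available to a scheduler, together with estimates such as~\eqref{eq:block} that hold under every scheduler.

\section{Conclusion}
\label{sec:conclusion}

We determined the growth orders of worst-case absolute and signed moments for Prob-solvable loops with demonic choice, finitely valued multipliers, and coefficients with all moments. For rational data, the exponential rate is computable exactly and the polynomial exponent to any precision. For rational finite supports, boundedness of absolute moments is decidable. We have not identified the factors hidden in $n^{o(1)}$, and we do not treat continuously distributed multipliers or loop guards.

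\begin{thebibliography}{99}

\bibitem{AK23} Ajdar\'ow, M., Ku\v{c}era, A.: Asymptotic complexity estimates for probabilistic programs and their VASS abstractions. In: CONCUR (2023)

\bibitem{BKS19} Bartocci, E., Kov\'acs, L., Stankovi\v{c}, M.: Automatic generation of moment-based invariants for Prob-solvable loops. In: ATVA (2019), arXiv:1905.02835

\bibitem{BH20} Ben-Amram, A.M., Hamilton, G.W.: Tight polynomial worst-case bounds for loop programs. Log. Methods Comput. Sci. 16(2) (2020)

\bibitem{BT00} Blondel, V.D., Tsitsiklis, J.N.: The boundedness of all products of a pair of matrices is undecidable. Systems Control Lett. 41 (2000)

\bibitem{CMS12} Chitour, Y., Mason, P., Sigalotti, M.: On the marginal instability of linear switched systems. Systems Control Lett. 61 (2012)

\bibitem{CDL23} Colcombet, T., Dou\'eneau-Tabot, G., Lhote, N.: $\mathbb{Z}$-polyregular functions. In: LICS (2023)

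\bibitem{DM21} Damek, E., Matsui, M.: Tails of bivariate stochastic recurrence equation with triangular matrices. arXiv:2110.04546 (2021)

\bibitem{DZ18} Damek, E., Zienkiewicz, J.: Affine stochastic equation with triangular matrices. arXiv:1806.08985 (2018)

\bibitem{DK94} Drozd, Y.A., Kirichenko, V.V.: Finite Dimensional Algebras. Springer (1994)

\bibitem{Goldie91} Goldie, C.M.: Implicit renewal theory and tails of solutions of random equations. Ann. Appl. Probab. 1 (1991)

\bibitem{Gui73} Guivarc'h, Y.: Croissance polynomiale et p\'eriodes des fonctions harmoniques. Bull. Soc. Math. France 101 (1973)

\bibitem{HOPW18} Hrushovski, E., Ouaknine, J., Pouly, A., Worrell, J.: Polynomial invariants for affine programs. In: LICS (2018)

\bibitem{JPB08} Jungers, R.M., Protasov, V., Blondel, V.D.: Efficient algorithms for deciding the type of growth of products of integer matrices. Linear Algebra Appl. 428 (2008)

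\bibitem{Kesten73} Kesten, H.: Random difference equations and renewal theory for products of random matrices. Acta Math. 131 (1973)

\bibitem{Kura19} Kura, S., Urabe, N., Hasuo, I.: Tail probabilities for randomized program runtimes via martingales for higher moments. In: TACAS (2019)

\bibitem{Le20} L\^e, K.: A stochastic sewing lemma and applications. Electron. J. Probab. 25 (2020)

\bibitem{Lyons98} Lyons, T.J.: Differential equations driven by rough signals. Rev. Mat. Iberoam. 14 (1998)

\bibitem{Mat93} Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)

\bibitem{McIverM05} McIver, A., Morgan, C.: Abstraction, Refinement and Proof for Probabilistic Systems. Springer (2005)

\bibitem{MSBK22} Moosbrugger, M., Stankovi\v{c}, M., Bartocci, E., Kov\'acs, L.: This is the moment for probabilistic loops. In: OOPSLA (2022), arXiv:2204.07185

\bibitem{MMK24} M\"ullner, J., Moosbrugger, M., Kov\'acs, L.: Strong invariants are hard: On the hardness of strongest polynomial invariants for (probabilistic) programs. In: POPL (2024), arXiv:2307.10902

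\bibitem{PJ15} Protasov, V.Y., Jungers, R.M.: Resonance and marginal instability of switching systems. Nonlinear Anal. Hybrid Syst. 17 (2015)

\bibitem{SWKO26} Schreuder, A., Winkler, L., Kov\'acs, L., Ong, C.-H.L.: Polynomial invariants for probabilistic transition systems with unbounded support. arXiv:2609.02446 (2026)

\bibitem{Wang19} Wang, P., Fu, H., Goharshady, A.K., Chatterjee, K., Qin, X., Shi, W.: Cost analysis of nondeterministic probabilistic programs. In: PLDI (2019)

\end{thebibliography}

\end{document}
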